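# Limits of CEGAR for Qualitative Analysis: Small Assumptions Are NP-Hard to Find

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider assume-guarantee reasoning for qualitative refinement of Markov decision processes (MDPs), where one of two components is replaced by a smaller assumption that simulates it action by action. Chatterjee, Chmelík and Daca obtain the assumption from a partition of the component, computed by counterexample guided abstraction refinement (CEGAR). The only bound on the final partition is the size of the component. We show that, unless P = NP, no polynomial-time method has a substantially better guarantee. For one fixed specification and every $\varepsilon>0$, it is NP-hard to distinguish instances where their rule succeeds with *twelve* blocks from instances where *every* assumption, obtained from a partition or not, has more than $N^{1-\varepsilon}$ states. Here $N$ is the number of Player-1 states of the replaced component, the number of actions is unbounded, and the other component may be polynomially larger. With only two actions, the exponential time hypothesis rules out distinguishing polylogarithmically many blocks from $N^{1-\varepsilon}$ states in polynomial time. The proofs are elementary and do not use the PCP theorem.

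## 1 Introduction

**Qualitative refinement.** A qualitative property of an MDP asks whether some behavior can be ensured with probability 1, or with positive probability. Chatterjee, Chmelík and Daca [4] characterize the refinement relation induced by these properties as *combined simulation*, which is computable in polynomial time.

**Compositional analysis and CEGAR.** To prove that $G_1\parallel G_2$ refines a specification $G'$, the asymmetric assume-guarantee rule replaces $G_2$ by an assumption. In [4] the assumption comes from a partition of the states of $G_2$, which is refined until the rule succeeds or a real counterexample appears. The loop is complete because it can end at the partition into singletons. In experiments it often does far better: one component with 250,000 states is reduced to 32 blocks.

**The size of assumptions.** Some instances have no small assumption. The natural goal is therefore a refinement strategy that finds a fairly small assumption whenever a very small one exists. We show that even a very weak form of this goal is NP-hard to achieve. It remains hard if partitions are abandoned and arbitrary assumptions are allowed.

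**Our contributions.** All hardness results concern one fixed specification with 17 states, and instances where the refinement is known to hold. Let $N$ be the number of Player-1 states of $G_2$, let $M$ be its total size, and fix $0<\varepsilon<1$. The component $G_1$ may be polynomially larger than $G_2$.

1. It is NP-hard to distinguish "the rule of [4] succeeds with 12 blocks" from "every assumption has more than $N^{1-\varepsilon}$ states". Under the exponential time hypothesis (ETH), the second bound can be raised to $N/\log^4N$ and the problem still has no polynomial-time algorithm. These results allow an unbounded number of actions (Theorem 3).
2. For components with two actions, it is NP-hard to distinguish $M^{\varepsilon}$ blocks from $M^{1-\varepsilon}$ states. Under ETH, no polynomial-time algorithm distinguishes polylogarithmically many blocks from $M^{1-\varepsilon}$ states (Theorem 4).
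3. These bounds leave little room. The component is always an assumption for itself, and assumptions of total size $O(\log M/\log\log M)$ can be found in polynomial time by enumeration (Proposition 1).

The main step is a gap theorem for monotone circuits that read an equivalence relation (Theorem 1). Monotonicity is the obstacle, because splitting a block can only help a simulation check. We construct a monotone circuit that recovers a satisfying assignment of a formula from a two-block partition, even after the two blocks have been split into almost linearly many.

**Related works.** Clarke et al. [5] proved that finding a coarsest refinement in CEGAR is NP-hard. Assumptions have been generated by learning [2], by SAT-based minimization [8], and, for probabilistic systems, by abstraction refinement [11].

The closest inapproximability results that we know concern automata consistent with a sample [13, 3] and coloring. Almost linear gaps are known for both [3, 16], but there the optimum grows with the instance. With a constant optimum, hypergraph coloring gives subpolynomial gaps [6, 10]. Graph coloring does not exhibit our gap, since $k$-colorable graphs can be colored efficiently with $O(N^{1-1/(k-1)})$ colors [15]. To our knowledge, no gap between a constant and a polynomial was known for abstractions or assumptions.

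We use several existing ideas:

- The encoding is the small-bias construction of Alon et al. [1].
- Decoding one prefix at a time goes back to Goldreich and Levin [7].
- Umans [14] proved polynomial inapproximability by making cheap solutions reveal short lists of witnesses.
- Marx [12] used families of hash functions to create gaps for monotone circuits.

**Organization of the paper.** Section 2 defines the rule and general assumptions. Section 3 constructs the monotone circuits, and Section 4 translates them into MDPs. Section 5 derives the lower bounds.

## 2 MDPs, Abstractions and Assumptions

**Notations.** We write $[n]=\{1,\dots,n\}$, $w^R$ for the reversal of a word $w$, and $\epsilon$ for the empty word. Logarithms are binary. ETH [9] implies that 3-SAT with $n$ variables has no deterministic $2^{o(n)}$-time algorithm.

### 2.1 Games and MDPs

**Games.** A game is a tuple $G=(S,A,\mathsf{Av},\delta,\mathcal L,s_0)$ with finite sets $S$ of states and $A$ of actions, and an initial state $s_0$. A state $s$ has a set $\mathsf{Av}(s)$ of available actions and a set $\mathcal L(s)$ of propositions. Each $a\in \mathsf{Av}(s)$ has a non-empty set $\delta(s,a)$ of successors. The *size* of $G$ is the number of states plus the number of triples $(s,a,r)$ with $r\in\delta(s,a)$.

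We permit $\mathsf{Av}(s)=\emptyset$. This does not occur in our MDPs, and only enlarges the class of assumptions.

The composition $G_1\parallel G_2$ has pairs of states. It intersects the sets of available actions, takes products of successor sets, and takes unions of labels.

**MDPs.** Our MDPs are strictly alternating, and we identify them with their two-player interpretations, as in [4]. Player-1 states carry the proposition $\mathsf{turn}$, and each of their actions leads to a single probabilistic state. A probabilistic state has the single action $\bot$, whose successors are the Player-1 states in the support of its distribution. The initial state is a Player-1 state. In a general game, a *Player-1 state* means a state labeled $\mathsf{turn}$.

A path *plays* a word if its actions, with $\bot$ deleted, spell that word.

**Simulations.** Let $R$ relate states of $G$ to states of $G'$ with the same label. Consider the following conditions on all $(s,s')\in R$.

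- **(S)** For all $a\in\mathsf{Av}(s)$ and $r\in\delta(s,a)$ there are $a'\in\mathsf{Av}'(s')$ and $r'\in\delta'(s',a')$ with $(r,r')\in R$.
- **(A)** For all $a\in\mathsf{Av}(s)$ there is $a'\in\mathsf{Av}'(s')$ such that every $r'\in\delta'(s',a')$ has some $r\in\delta(s,a)$ with $(r,r')\in R$.

A *simulation* satisfies (S), and a *combined simulation* satisfies both conditions. We write $G\sim_{\mathcal S}G'$, respectively $G\sim_{\mathcal C}G'$, if such a relation contains the pair of initial states. A simulation is *action-preserving* if (S) can always be met with $a'=a$.

### 2.2 The Assume-Guarantee Rule

**Abstractions.** Let $\Pi$ partition the states of $G_2$ into blocks of equally labeled states. Two games on the blocks are defined in [4]. In both, an action is available in a block if it is available in some member.

- In $\mathit{Abs}^\Pi_{\mathcal S}(G_2)$ there is an $a$-transition from $\pi$ to $\pi'$ if *some* state of $\pi$ has an $a$-successor in $\pi'$.
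- In $\mathit{Abs}^\Pi_{\mathcal A}(G_2)$ there is such a transition if *every* state of $\pi$ has an $a$-successor in $\pi'$.

We call $\Pi$ *proper* if every available action has a successor in $\mathit{Abs}^\Pi_{\mathcal A}(G_2)$, as is assumed in [4].

**Successful partitions.** A proper partition is *successful* if a single label-respecting relation into $G'$ contains the initial pair, satisfies (S) for $G_1\parallel \mathit{Abs}^\Pi_{\mathcal S}(G_2)$, and satisfies (A) for $G_1\parallel \mathit{Abs}^\Pi_{\mathcal A}(G_2)$. This is the premise of the rule of [4], which is stated there as a safety game. For the partition into singletons it says that $G_1\parallel G_2\sim_{\mathcal C}G'$.

**Assumptions.** An *assumption* is any game $B$ such that

1. an action-preserving simulation relates the initial state of $G_2$ to that of $B$, and
2. $G_1\parallel B\sim_{\mathcal S}G'$.

Actions are preserved in the first condition because composition synchronizes on them. The definition is deliberately weak. Our lower bounds continue to hold if the conditions are strengthened, for instance by (A) or by constraints on probabilities. Both conditions can be checked in polynomial time.

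**Lemma 1.** *Let $\Pi$ be a partition of $G_2$ and let $B=\mathit{Abs}^\Pi_{\mathcal S}(G_2)$.*

1. *If $\Pi$ is successful, then $B$ is an assumption.*
2. *Suppose that $\Pi$ is proper and all successor sets of $G'$ are singletons. If $G_1\parallel B\sim_{\mathcal S}G'$, then $\Pi$ is successful.*

*Proof.* For item 1, mapping a state to its block is an action-preserving simulation. The second condition is part of the definition of success.

For item 2, let $R$ be a witnessing simulation, let $(s,s')\in R$, and let $a$ be available in $s$. Since $\Pi$ is proper, $s$ has an $a$-successor $r$ in $G_1\parallel\mathit{Abs}^\Pi_{\mathcal A}(G_2)$. It is also an $a$-successor in $G_1\parallel B$. Condition (S) gives $a'$ and $r'$ with $\delta'(s',a')=\{r'\}$ and $(r,r')\in R$. Hence (A) holds. ∎

Item 1 does not use properness. Our lower bounds thus do not depend on how an implementation treats improper partitions.

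## 3 Monotone Circuits for Equivalence Relations

In this section we reduce satisfiability to finding a coarse equivalence relation accepted by a monotone circuit.

**Circuits.** A monotone circuit has AND gates, OR gates and constants. We use variables $z_{u,v}$, where $u,v$ range over a finite set. For an equivalence $\approx$ on that set, $F(\approx)$ denotes the value of the circuit $F$ when
$$z_{u,v}=1\iff u\not\approx v .$$

*Example 1.* Let $F$ be the conjunction of $z_{u,v}$ over the edges of a graph. Then $F(\approx)=1$ exactly when the classes of $\approx$ form a proper coloring.

**Parameters.** Fix a CNF formula $\varphi$ with $n\ge2$ variables, a power of two $q\ge 2n$, and an integer $t\ge1$. Put
$$\Sigma=[n]\times\mathbb F_q\times\mathbb F_q,\qquad m=|\Sigma|=nq^2,\qquad K=\tfrac12\,(q/n)^{2t}=\tfrac12\,(m/n^3)^t .$$
Our equivalences are on $\Sigma^t$. A *coloring* is a map $\chi:\Sigma\to\mathbb F_2$, extended to words by summing over the letters. It induces the equivalence $u\approx_\chi v\iff\chi(u)=\chi(v)$, which has at most two classes.

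### 3.1 Encoding Assignments

For $y\in\mathbb F_2^j$ let $P_y(X)=\sum_{i=1}^j y_iX^{i-1}$. Identify $\mathbb F_q$ with $\mathbb F_2^{\log q}$ as a vector space, with inner product $\langle\cdot,\cdot\rangle$. Let $U_j\subseteq\Sigma^t$ consist of the words all of whose letters have first component $j$. For $y\in\mathbb F_2^j$ define
$$\chi_y(j,\xi,\eta)=\langle P_y(\xi),\eta\rangle ,$$
and extend $\chi_y$ to $U_j$ by summation. An assignment $x\in\mathbb F_2^n$ is encoded by the coloring
$$\chi^x(j,\xi,\eta)=\chi_{x_1\dots x_j}(j,\xi,\eta).$$

Given an equivalence $\approx$, the prefixes of length $j$ compatible with it are
$$V_j=\{y\in\mathbb F_2^j\mid \chi_y(u)=\chi_y(v)\text{ for all }u,v\in U_j\text{ with }u\approx v\}.$$
Since $\chi_y(u)$ is linear in $y$, the set $V_j$ is a subspace.

**Lemma 2.** *If $\approx$ has at most $K$ classes, then $|V_j|\le 2K$ for all $j\in[n]$.*

*Proof.* Let $u,v$ be independent and uniform in $U_j$, and put $\beta(y)=\mathbb E\,(-1)^{\chi_y(u)}$. The average of $(-1)^{\langle w,\eta\rangle}$ over $\eta$ is 1 if $w=0$, and 0 otherwise. The letters of $u$ are independent, so
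$$\beta(y)=\Pr_\xi[P_y(\xi)=0]^t .$$
For $y\ne0$ the polynomial $P_y$ has fewer than $n$ roots. Hence $\beta(y)^2\le(n/q)^{2t}=1/(2K)$.

For fixed $u,v$, the average of $(-1)^{\chi_y(u)+\chi_y(v)}$ over $y\in V_j$ is 1 if the linear form in the exponent vanishes on $V_j$, and 0 otherwise. In particular, it is 1 when $u\approx v$. Also, $\Pr[u\approx v]\ge1/K$ by the Cauchy–Schwarz inequality. Taking expectations gives
$$\frac1K\le\Pr[u\approx v]\le\frac1{|V_j|}\sum_{y\in V_j}\beta(y)^2\le\frac1{|V_j|}+\frac1{2K}.$$
The result follows. ∎

Let $\mathbb H$ be the field with $q^{2t}$ elements. Call $h\in\mathbb H$ *good* for $\approx$ if $y\mapsto P_y(h)$ is injective on each of $V_1,\dots,V_n$.

**Lemma 3.** *If $\approx$ has at most $K$ classes, then some $h$ is good.*

*Proof.* The map is $\mathbb F_2$-linear. Thus $h$ is good unless it is a root of $P_y$ for some non-zero $y$ in some $V_j$. By Lemma 2 there are at most $2Kn(n-1)<q^{2t}$ such roots. ∎

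### 3.2 Monotone Decoding

A word $y\in\mathbb F_2^j$ is *alive* if $y_1\dots y_i\in V_i$ for all $1\le i\le j$. The circuit will list the alive words one length at a time, storing $y$ in cell $P_y(h)$ of a table.

Without negation, the circuit cannot discard one of two colliding entries. We arrange instead that collisions only turn wires on, so they can only cause acceptance. A conjunction over all $h$ then suffices, because a good $h$ has no collisions.

**Double-rail encoding.** Let $\widehat y=(y_1,1-y_1,\dots,y_j,1-y_j)$. Pushing negations to the inputs turns a Boolean circuit $E$ into a monotone circuit $\widehat E$, of proportional size, with $\widehat E(\widehat y)=E(y)$. We apply this to $\varphi$. We also apply it, for $u,v\in U_j$, to a circuit $E_{u,v}(y)$ that tests $\chi_y(u)=\chi_y(v)$. This is a parity test on $y$, so it has size $O(n)$.

**The tables.** Fix $h\in\mathbb H$. For $0\le j\le n$ and $f\in\mathbb H$ the circuit has a flag $R_j[f]$ and a vector $T_j[f]$ of $2j$ wires. Initially $R_0[f]=1$ iff $f=0$, and $T_0[f]$ is empty. For $j\ge1$ and $e\in\{0,1\}$, put $f_e=f-e\,h^{j-1}$, where $h^0=1$, and define
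$$
\begin{aligned}
Z_j[f,e]&=\big(T_{j-1}[f_e],\ e,\ 1-e\big),\\
Q_j[f,e]&=R_{j-1}[f_e]\ \wedge\bigwedge_{u,v\in U_j}\Big(z_{u,v}\vee\widehat E_{u,v}\big(Z_j[f,e]\big)\Big),\\
R_j[f]&=Q_j[f,0]\vee Q_j[f,1],\\
T_j[f]&=\big(Q_j[f,0]\wedge Z_j[f,0]\big)\vee\big(Q_j[f,1]\wedge Z_j[f,1]\big).
\end{aligned}
$$
The last line is read coordinate-wise. The output for $h$ is
$$F_h=\bigvee_{f\in\mathbb H}\big(R_n[f]\wedge\widehat\varphi(T_n[f])\big).$$

**Lemma 4.** *Evaluate the tables on an equivalence $\approx$. For all $0\le j\le n$:*

1. *If $y\in\mathbb F_2^j$ is alive and $f=P_y(h)$, then $R_j[f]=1$ and $T_j[f]\ge\widehat y$ coordinate-wise.*
2. *If $h$ is good and $R_j[f]=1$, then $T_j[f]=\widehat y$ for an alive $y$ with $P_y(h)=f$.*

*Proof.* We use induction on $j$. Both items hold for $j=0$.

*Item 1.* Write $y=y'e$. Then $y'$ is alive and $P_{y'}(h)=f_e$. By induction, $R_{j-1}[f_e]=1$ and $Z_j[f,e]\ge\widehat y$. Consider $u,v\in U_j$ with $z_{u,v}=0$. Since $y\in V_j$, we have $E_{u,v}(y)=1$, and monotonicity gives $\widehat E_{u,v}(Z_j[f,e])=1$. Hence $Q_j[f,e]=1$, which gives both conclusions.

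*Item 2.* Consider any $e$ with $Q_j[f,e]=1$. Then $R_{j-1}[f_e]=1$. By induction, $Z_j[f,e]=\widehat{y'e}$ for an alive $y'$ with $P_{y'e}(h)=f$. The conjunction in $Q_j[f,e]$ now says exactly that $y'e\in V_j$, so $y'e$ is alive.

This cannot happen for both values of $e$. Otherwise $V_j$ would contain two words with different last bits and the same value $f$ at $h$. So it happens for exactly one $e$, and $T_j[f]=\widehat{y'e}$. ∎

**Theorem 1.** *In time polynomial in $|\varphi|$ and $m^t$ one can construct a monotone circuit $F$ such that:*

1. *$F$ accepts the equality relation on $\Sigma^t$.*
2. *If $\varphi$ is satisfiable, then $F(\approx_\chi)=1$ for some coloring $\chi$.*
3. *If $\varphi$ is unsatisfiable, then $F(\approx)=0$ for every $\approx$ with at most $K$ classes.*

*Proof.* Let
$$F=\Big(\bigwedge_{h\in\mathbb H}F_h\Big)\vee\Big(\bigwedge_{u\ne v}z_{u,v}\Big).$$
We have $|\mathbb H|=|U_j|=q^{2t}\le m^t$, and both fields can be constructed by exhaustive search for an irreducible polynomial. This gives the time bound. The second disjunct gives item 1.

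If $x$ satisfies $\varphi$, then $x$ is alive for $\approx_{\chi^x}$. By Lemma 4(1) and monotonicity, every $F_h$ is true. This gives item 2.

Finally, suppose that $\approx$ has at most $K$ classes and $F(\approx)=1$. The second disjunct is false because $K<m^t$. Hence $F_h$ is true for the good $h$ provided by Lemma 3. By Lemma 4(2), $\widehat\varphi(\widehat y)=1$ for some $y\in\mathbb F_2^n$. Thus $\varphi$ is satisfiable. ∎

## 4 From Circuits to MDPs

In this section we translate the circuit $F$ into a refinement problem. The component $G_2$ stores one word and compares it with another. The component $G_1$ walks down the circuit and then runs one comparison.

Both components use the actions $\Sigma\cup\{\mathsf{idle}\}$. Player-1 states carry only $\mathsf{turn}$. Probabilistic states carry subsets of $\{d_0,d_1,\mathsf{hit}\}$, and are unlabeled unless stated otherwise.

### 4.1 The Construction

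**The component $G_2$.** Its Player-1 states are $\mathit{in}(w)$ for $w\in\Sigma^{<t}$, $\mathit{out}(w)$ for $w\in\Sigma^{\le t}$, and $\mathit{dead}$. All actions are available in each of them, and $\mathit{in}(\epsilon)$ is initial. We write $s\xrightarrow{a}r$ if $a$ leads from $s$ to a probabilistic state $\overline r$ whose only successor is $r$. For $\sigma,\tau\in\Sigma$ the transitions are as follows.

- *Waiting.* $\mathit{in}(\epsilon)\xrightarrow{\mathsf{idle}}\mathit{in}(\epsilon)$.
- *Storing.* $\mathit{in}(w)\xrightarrow{\sigma}\mathit{in}(w\sigma)$ if $|w|<t-1$, and $\mathit{in}(w)\xrightarrow{\sigma}\mathit{out}(w\sigma)$ if $|w|=t-1$.
- *Comparing.* Action $\tau$ leads from $\mathit{out}(w\sigma)$ to a probabilistic state $\mathit{cmp}(w\sigma,\tau)$. If $\sigma\ne\tau$, that state moves to $\mathit{dead}$. If $\sigma=\tau$, it moves to $\mathit{dead}$ or to $\mathit{out}(w)$, each with probability $1/2$.
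- *Reporting.* Every action leads from $\mathit{out}(\epsilon)$ to a probabilistic state $\mathit{alarm}$, which is labeled $\mathsf{hit}$ and moves to $\mathit{dead}$.
- In all other cases, $s\xrightarrow{a}\mathit{dead}$.

**The partition $\Pi_\chi$.** Let $\chi$ be a coloring. Give $\mathit{in}(w)$, $\mathit{out}(w)$ and their barred versions the color $\chi(w)$. Give $\mathit{cmp}(w,\tau)$ the color $\chi(w)+\chi(\tau)$. Two of these states share a block if they have the same kind, the same length $|w|$, and the same color. The states $\mathit{alarm}$, $\mathit{dead}$ and $\overline{\mathit{dead}}$ form singleton blocks.

**Lemma 5.** *The partition $\Pi_\chi$ is proper and has at most $8t+4$ blocks. Moreover, let $(B,\approx)$ be either $(G_2,=)$ or $(\mathit{Abs}^{\Pi_\chi}_{\mathcal S}(G_2),\approx_\chi)$. Then:*

1. *From the initial state of $B$, the action $\mathsf{idle}$ leads deterministically back to it through an unlabeled state.*
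2. *If $u,v\in\Sigma^t$ and $u\not\approx v$, then no path from the initial state that plays $u\,v^R\,\mathsf{idle}^\omega$ visits $\mathsf{hit}$.*

*Proof.* The kinds $\mathit{in},\overline{\mathit{in}},\mathit{out},\overline{\mathit{out}},\mathit{cmp}$ contribute at most $2t-1$, $2t-1$, $2t+1$, $2$ and $2t$ blocks, respectively. There are three further blocks, for a total of $8t+4$.

Every $\mathit{cmp}$ state has the successor $\mathit{dead}$. Every other block is mapped by each available action into a single block. Hence the partition is proper.

Item 1 is immediate, as is item 2 for $G_2$. In the abstraction, playing $u$ leads to the $\mathit{out}$ block of length $t$ and color $\chi(u)$. Each further letter $\tau$ either leads to $\mathit{dead}$, or decreases the length by one and adds $\chi(\tau)$ to the color. Since $\mathit{out}(\epsilon)$ has color 0, it can be reached only if $\chi(u)+\chi(v)=0$. ∎

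**The component $G_1$.** We first normalize $F$, at polynomial cost. Each gate $g$ gets two children $g_0,g_1$. The constant 0 is replaced by a variable $z_{u,u}$. By inserting AND gates with two equal children, we make all paths from the output to a leaf have the same length $D$. Every node then has a well-defined depth.

The nodes of the circuit are Player-1 states of $G_1$, and the output is initial. Every Player-1 state has exactly one action.

- At a gate $g$, the action $\mathsf{idle}$ leads to an unlabeled probabilistic state. It moves to the Player-1 states $(g,0)$ and $(g,1)$ with probability $1/2$ each.
- At $(g,e)$, the action $\mathsf{idle}$ leads to a probabilistic state whose only successor is $g_e$. That state is labeled $d_e$ if $g$ is an OR gate, and is unlabeled otherwise.
- From a leaf $z_{u,v}$, a deterministic chain plays $u\,v^R$ and then loops on $\mathsf{idle}$. A leaf 1 just loops on $\mathsf{idle}$.

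**The specification $G'$.** Its Player-1 states are $c_0,c_1,\top$, and $c_0$ is initial. An *edge* $c\overset{\lambda}{\Longrightarrow}c'$ is an action of $c$ leading to a probabilistic state $(\lambda,c')$, which has label $\lambda$ and the single successor $c'$. For $i,k\in\{0,1\}$ and $\lambda\subseteq\{d_0,d_1,\mathsf{hit}\}$, the edges are
$$c_i\overset{\emptyset}{\Longrightarrow}c_k,\qquad c_i\overset{\{d_i\}}{\Longrightarrow}c_k,\qquad c_i\overset{\{d_{1-i}\}}{\Longrightarrow}\top,\qquad \top\overset{\lambda}{\Longrightarrow}\top .$$
This MDP has 17 states and does not depend on the input. At an OR gate it selects child $i$ by moving to $c_i$. If $G_1$ takes the other child, the specification has no further obligation.

### 4.2 Correctness

**Lemma 6.** *Let $(B,\approx)$ be one of the two pairs in Lemma 5. If $F(\approx)=1$, then $G_1\parallel B\sim_{\mathcal S}G'$.*

*Proof.* It suffices to give a relation $R$ on Player-1 states that contains the initial pair and has the following property:

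> For every $(s,c)\in R$ and every successor $p$ of $s$, there is an edge $c\overset{\mathcal L(p)}{\Longrightarrow}c'$ such that all successors of $p$ are related to $c'$.

Adding the corresponding pairs $(p,(\mathcal L(p),c'))$ then gives a simulation.

Let $b_0$ be the initial state of $B$, and evaluate all nodes of $F$ on $\approx$. Call a state of the composition *quiet* if no state labeled $d_0$, $d_1$ or $\mathsf{hit}$ is reachable from it. We relate:

1. every Player-1 state to $\top$;
2. every quiet Player-1 state to $c_0$ and $c_1$;
3. $(g,b_0)$ to $c_0$ and $c_1$, if the node $g$ is true;
4. $((g,e),b_0)$ to $c_i$, if $g_e$ is true, or if $g$ is an OR gate and $e\ne i$.

The initial pair is of type 3. Pairs of type 1 use the loops at $\top$, and pairs of type 2 use edges labeled $\emptyset$.

Consider type 3. If $g$ is a true leaf, then $(g,b_0)$ is quiet by Lemma 5. If $g$ is a gate, take the $\emptyset$-edge to a state $c_i$ such that $g_i$ is true. By Lemma 5(1), the next Player-1 states are $((g,0),b_0)$ and $((g,1),b_0)$. Both are related to $c_i$ by type 4.

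Consider type 4. If $g$ is an OR gate and $e\ne i$, take the edge to $\top$. Otherwise $g_e$ is true and the next label is $\emptyset$ or $\{d_i\}$. The edge with this label to $c_0$ gives a pair of type 3. ∎

For the converse we must handle assumptions that change state while $G_1$ walks down the circuit. The walk is decided by coin flips of $G_1$ and always has the same length. An assumption therefore learns nothing about the comparison that will follow.

**Lemma 7.** *If some assumption has at most $k$ Player-1 states, then $F(\approx)=1$ for an equivalence $\approx$ with at most $k$ classes.*

*Proof.* Let $B$ be such an assumption, and fix an action-preserving simulation from $G_2$ to $B$. Consider the path of $G_2$ that plays $\mathsf{idle}^{2D}$ and ends in $\mathit{in}(\epsilon)$. Fix one matching path of $B$, and let $b_0,\dots,b_{2D}$ be its Player-1 states.

For each $u\in\Sigma^t$, extend this path to match the path of $G_2$ that plays $u$ from $\mathit{in}(\epsilon)$ to $\mathit{out}(u)$. Let $\alpha(u)$ be its last state. This is a Player-1 state that simulates $\mathit{out}(u)$. Define
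$$u\approx v\iff\alpha(u)=\alpha(v).$$
There are at most $k$ classes.

We claim that if a node $g$ of depth $i$ is false under $\approx$, then neither $c_0$ nor $c_1$ simulates $(g,b_{2i})$. Since $G_1\parallel B\sim_{\mathcal S}G'$, the claim implies that the output is true. We prove it by induction from the leaves.

*Leaves.* A false leaf is a variable $z_{u,v}$ with $\alpha(u)=\alpha(v)$. From $b_{2D}$ the game $B$ can play $u$ and reach this common state. That state simulates $\mathit{out}(v)$, so $B$ can continue with $v^R\,\mathsf{idle}$ and reach $\mathsf{hit}$. The composition thus has a path whose probabilistic states are labeled $\emptyset,\dots,\emptyset,\{\mathsf{hit}\}$. Neither $c_0$ nor $c_1$ has such a path.

*Gates.* Let $B$ follow the fixed path. The first probabilistic state of the composition is unlabeled, so the specification must answer with some $(\emptyset,c_j)$. If $g$ is an OR gate, choose $e=j$. If $g$ is an AND gate, choose $e$ such that $g_e$ is false. In both cases $g_e$ is false.

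The composition moves to $((g,e),b_{2i+1})$, and the specification must move to $c_j$. The next label is $\{d_j\}$ or $\emptyset$. The specification must therefore continue to $c_0$ or $c_1$, while the composition reaches $(g_e,b_{2i+2})$. By induction, this pair is in no simulation. ∎

**Theorem 2.** *Given $\varphi,q,t$ as in Section 3, one can construct MDPs $G_1,G_2$ in time polynomial in $|\varphi|$ and $m^t$ such that:*

1. *$G_1\parallel G_2\sim_{\mathcal C}G'$.*
2. *The size $M$ of $G_2$ satisfies $m^{t+1}\le M\le Cm^{t+1}$, for an absolute constant $C$.*
3. *If $\varphi$ is satisfiable, then some successful partition has at most $8t+4$ blocks.*
4. *If $\varphi$ is unsatisfiable, then every assumption has more than $K$ Player-1 states.*

*The same holds for components with two actions, with $2m(8t+4)$ blocks in item 3.*

*Proof.* Items 1 and 3 follow from Theorem 1, Lemmas 5 and 6, and Lemma 1(2). For item 1 we use the partition into singletons. Item 4 follows from Lemma 7 and Theorem 1(3). For item 2, $G_2$ has between $m^t$ and $O(m^t)$ Player-1 states, each with $m+1$ actions, and each probabilistic state has at most two successors.

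*Two actions.* Fix a full binary tree whose $m+1$ leaves are the old actions, with $\mathsf{idle}$ a child of the root. It has $m$ inner nodes. Replace each Player-1 state $s$ by copies $(s,\nu)$, one for each inner node $\nu$, where the copy at the root takes the role of $s$.

The new actions are 0 and 1. If the child $\nu e$ is an inner node, action $e$ leads from $(s,\nu)$ to $(s,\nu e)$ through a new unlabeled probabilistic state. If $\nu e$ is the leaf $a$, it leads to the old $a$-successor of $s$. In $G_1$ we keep only the branch of the available action.

Put $(s,\nu)$ and $(s',\nu)$ in one block when $s,s'$ share a block of $\Pi_\chi$, and group the new probabilistic states in the same way. This multiplies the number of blocks by at most $2m$. The partition is proper for the same reason as before, and item 2 still holds.

Items 1 and 2 of Lemma 5 hold with each action replaced by its code. Since $\mathsf{idle}$ still takes one step, the part of $G_1$ above the leaves is unchanged. Below the leaves we have only inserted unlabeled steps. The proofs of Lemmas 6 and 7 therefore apply without change. ∎

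## 5 Hardness of Finding Small Assumptions

In this section we choose the parameters of Theorem 2. Recall that $N$ is the number of Player-1 states of $G_2$ and $M$ is its size.

**The gap problem.** An input of $\mathrm{Gap}(k,l)$ consists of MDPs $G_1,G_2$ with $G_1\parallel G_2\sim_{\mathcal C}G'$, where $G'$ is the fixed specification of Section 4. The task is to distinguish two cases:

- *Yes:* some successful partition of $G_2$ has at most $k$ blocks.
- *No:* every assumption has more than $l$ Player-1 states.

By Lemma 1(1), in the second case every successful partition has more than $l$ blocks. We reduce from 3-SAT, and may assume that the number $n$ of variables is large.

**Theorem 3.** *For every $0<\varepsilon<1$, the problem $\mathrm{Gap}(12,N^{1-\varepsilon})$ is NP-hard. Under ETH, $\mathrm{Gap}(12,N/\log^4N)$ has no polynomial-time algorithm.*

*Proof.* Take $t=1$ in Theorem 2. Then $8t+4=12$ and $N=m+3$, so
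$$K=\frac m{2n^3}\ge \frac N{4n^3}.$$

For the first claim, let $q$ be the least power of two with $q\ge n^{2/\varepsilon}$. The reduction takes polynomial time. Since $N^\varepsilon\ge n^4\ge4n^3$, we have $K\ge N^{1-\varepsilon}$.

For the second claim, take $q=2^{\lceil n^{4/5}\rceil}$. Then $\log^4N\ge16n^{16/5}\ge4n^3$, so $K\ge N/\log^4N$. A polynomial-time algorithm for the gap problem would decide 3-SAT in time $2^{O(n^{4/5})}$. ∎

**Theorem 4.** *For every $0<\varepsilon<1$ there is a constant $c$ such that:*

1. *$\mathrm{Gap}(c,M^{1-\varepsilon})$ is NP-hard.*
2. *$\mathrm{Gap}(M^\varepsilon,M^{1-\varepsilon})$ is NP-hard for components with two actions.*
3. *Under ETH, $\mathrm{Gap}(\log^cM,M^{1-\varepsilon})$ has no polynomial-time algorithm, even for components with two actions.*

*Proof.* Let $q$ be the least power of two with $q\ge n^{5/\varepsilon}$. Then $m$ is polynomial in $n$, and $n^3\le m^{0.3\varepsilon}$. For every $t\ge3/\varepsilon$ and large $n$,
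$$\frac K{M^{1-\varepsilon}}\ \ge\ \frac{m^{\,t(1-0.3\varepsilon)-(t+1)(1-\varepsilon)}}{2C}\ \ge\ \frac m{2C}\ \ge\ 1 .$$
Unsatisfiable formulas therefore give no-instances in all three items.

For items 1 and 2, take $t=\lceil3/\varepsilon\rceil$. The reduction is polynomial, $8t+4$ is a constant, and $2m(8t+4)\le m^3\le M^\varepsilon$.

For item 3, take $t=\lceil\sqrt n\rceil$. Then $\log M\ge\sqrt n$, whereas $2m(8t+4)$ is polynomial in $n$. It is thus at most $\log^cM$ for a suitable $c$. A polynomial-time algorithm would decide 3-SAT in time $2^{O(\sqrt n\log n)}$. ∎

**Consequences for CEGAR.** For an instance where refinement holds, let $\mathit{opt}$ be the least number of blocks of a successful partition.

**Corollary 1.** *Let $0<\varepsilon<1$, and let $f,g$ be arbitrary functions. Unless P = NP, no algorithm computes, on all instances where refinement holds, an assumption with at most $f(\mathit{opt})\,N^{1-\varepsilon}$ Player-1 states in time $g(\mathit{opt})$ times a polynomial in the input size.*

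*Proof.* When $\mathit{opt}\le12$, both $f(\mathit{opt})$ and $g(\mathit{opt})$ are bounded by constants. Run the algorithm for the resulting polynomial time. Accept if it returns an assumption with at most $N^{1-\varepsilon/2}$ Player-1 states. For large $N$ this solves $\mathrm{Gap}(12,N^{1-\varepsilon/2})$. The instances built for Theorem 3 have $N\ge n$, so P = NP follows. ∎

The loop of [4] makes at most one refinement per state of $G_2$, and each iteration takes polynomial time. Corollary 1 covers this loop and all its polynomial-time variants. A variant may select different counterexamples, split blocks differently, merge blocks again, or use assumptions that are not quotients.

The polylogarithmic bound in Theorem 4(3) cannot be lowered much, because very small assumptions can be enumerated.

**Proposition 1.** *If an assumption of size at most $k$ exists, then one can be found in time $2^{O(k\log k)}$ times a polynomial in the input size.*

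*Proof.* Every action and every label that occurs in the reachable part of $G_2$ occurs in each assumption. So there are at most $k$ of each. Deleting from an assumption all transitions with other actions, and all states with other labels, preserves both defining conditions. Up to renaming of states, there are $2^{O(k\log k)}$ games of size at most $k$ over the remaining actions and labels. Each can be checked in polynomial time. ∎

This running time is polynomial for $k=O(\log M/\log\log M)$.

**Concluding remarks.** Unless P = NP, the existence of a twelve-block proof does not let an efficient algorithm guarantee even a polynomial reduction of the component. Two questions remain open. The first is whether the gap can be made almost linear in the size of the whole input, since our $G_1$ is polynomially larger than $G_2$. The second is whether the same gap holds for plain invariants, since our specification uses branching to evaluate OR gates.
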